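# When Do the Integral Means Determine a Nonexpansive Semigroup?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many viscosity methods use a nonexpansive semigroup only through its integral means at times tending to infinity. We ask whether these means determine the semigroup. Consider coercive convex functions that are finite on a Hilbert space and bounded on bounded sets. We prove that any infinitely many means of the gradient flow determine the function within this class, up to an additive constant. No differentiability is needed. Among real-analytic convex functions that attain their minimum, one mean suffices. In contrast, we construct in the plane a convex gradient flow and a different nonexpansive semigroup whose means agree at all times $t\ge1$. We also construct two convex gradient flows constrained to a rectangle with the same property.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subseteq H$ is nonempty, closed and convex. A *nonexpansive semigroup* on $C$ is a family $S=\{T(s):s\ge0\}$ of nonexpansive self-maps with continuous orbits, $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its *integral means* are

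$$M_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0.\tag{1.1}$$

In 1976, Baillon and Brezis [2] proved that $M_tx$ converges weakly as $t\to\infty$ when $S$ has a common fixed point. In 1997, Shimizu and Takahashi [3] obtained strong convergence for an anchored iteration built from means $M_{s_n}$ with $s_n\to\infty$. In 2006, Suzuki [4] showed that a mean over one fixed interval already suffices to approximate a common fixed point.

In 2010, Cianciaruso, Marino and Muglia [5] combined the means with an equilibrium problem. The source paper [1] treats split equilibrium problems by the scheme

$$\begin{cases}u_n=T^{F_1}_{r_n}\big(x_n+\delta A^*(T^{F_2}_{r_n}-I)Ax_n\big),\\ x_{n+1}=\alpha_n\gamma\phi(x_n)+(I-\alpha_nP)M_{s_n}u_n.\end{cases}\tag{1.2}$$

Here $T_r^{F_i}$ are equilibrium resolvents, $A$ is bounded and linear, $\phi$ is a contraction, $P$ is strongly positive, and $s_n\to\infty$. The semigroup enters (1.2) only through the maps $M_{s_n}$. This suggests the following inverse problem.

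**Question.** *If two nonexpansive semigroups have the same means $M_{s_n}$, or even the same means $M_t$ for all $t\ge1$, must they coincide?*

The maps $T(t)$, $t\ge1$, do not carry enough information. On $\mathbb R$, the gradient flows of $c(|x|+|x|^3/3)$, $c\ge2$, all have $T(t)\equiv0$ for $t\ge1$. A discrete sequence of means can also fail through periodicity: plane rotations with angular speeds $2\pi$ and $4\pi$ both have $M_n=0$ for every positive integer $n$.

The closest earlier results recover a convex function from other data. In 1965, Moreau [6] recovered it from its proximal map. In 2018, Boulmezaoud, Cieutat and Daniilidis [7] recovered a $C^2$ convex function that is bounded below from the norm of its gradient. In 2021, Pérez-Aros, Salas and Vilches [8] removed the smoothness assumption. These data give direct information about subgradients. A long mean instead mixes a whole orbit, and it need not be injective. To our knowledge, the Question has not been considered for nonlinear semigroups.

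Motivated by [1] and [6–8], we prove three results.

1. Infinitely many means distinguish the gradient flows of coercive convex functions on $H$ that are bounded on bounded sets (Theorem 3.1).
2. One mean distinguishes convex $C^2$ functions near a minimizer, up to a constant. It therefore distinguishes real-analytic ones with a minimizer everywhere (Theorem 3.2).
3. Even all the means $M_t$, $t\ge1$, are insufficient in the plane if one of the two semigroups need not be a gradient flow, or if a convex constraint is allowed (Theorem 3.3).

Comparing two functions at a contact point, after Kruzhkov's exponential change of variable, is a device from Hamilton–Jacobi theory. The main new step here is an exact identity for the two flows at a possibly nonsmooth contact point.

## 2 Preliminaries

We collect the definitions and lemmas used in the proofs.

**Definition 2.1** Let $\mathcal G(H)$ be the class of convex functions $f:H\to\mathbb R$ that are bounded on bounded sets and satisfy $f(x)\to\infty$ as $\|x\|\to\infty$.

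Such functions are Lipschitz on bounded sets and attain their minimum. In finite dimensions, $\mathcal G(H)$ consists of all finite convex functions whose set of minimizers is nonempty and bounded.

A maximal monotone operator $B$ generates a nonexpansive semigroup on $\overline{D(B)}$; see [9]. The orbit of $x\in D(B)$ is the unique locally absolutely continuous solution of $u'\in-Bu$, $u(0)=x$. It has Lipschitz constant $\|B^0x\|$ and right derivative $-B^0x$ at $0$, where $B^0x$ is the element of least norm in $Bx$. For $B=\partial f$ we write $T_f(s)$, $M_t^f$ and $V_t^f=tM_t^f$.

**Lemma 2.1** [9, 10, 11] *Let $f:H\to\mathbb R$ be continuous and convex, and let $u(s)=T_f(s)x$. Then:*

*(i) $f(x)-f(u(t))=\int_0^t\|u'(s)\|^2ds$;*

*(ii) $\|T_f(1)x-(I+\frac1n\partial f)^{-n}x\|\le2n^{-1/2}\|(\partial f)^0x\|$;*

*(iii) if $f$ has a minimizer, then $u(t)$ converges weakly to a minimizer as $t\to\infty$.*

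**Remark 2.1** By (i) and Jensen's inequality, each of the equations $T_f(t)x=x$ and $M_t^fx=x$, for one $t>0$, holds exactly when $x$ minimizes $f$. The map $V_t^f$ is $t$-Lipschitz, and the semigroup law gives

$$V_t^f(T_f(\tau)y)-V_t^fy=\int_0^\tau\big(T_f(t+s)y-T_f(s)y\big)\,ds.\tag{2.1}$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $\widehat H$ is the Hilbert space of classes $[x_n]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle x_n,y_n\rangle$; see [12].

**Lemma 2.2** *For $f\in\mathcal G(H)$, the formula $\widehat f([x_n])=\lim_{\mathcal U}f(x_n)$ defines a member of $\mathcal G(\widehat H)$ with the same minimum value. Moreover,*

$$T_{\widehat f}(s)[x_n]=[T_f(s)x_n],\qquad M_t^{\widehat f}[x_n]=[M_t^fx_n].$$

**Proof.** The function $\widehat f$ is well defined because $f$ is Lipschitz on bounded sets. Convexity, the bounds and coercivity pass to the limit. The curves $u_n(s)=T_f(s)x_n$ have a common Lipschitz constant. For every bounded sequence $(y_n)$ and $0\le s<s'$,

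$$\tfrac12\|u_n(s')-y_n\|^2-\tfrac12\|u_n(s)-y_n\|^2\le\int_s^{s'}\big(f(y_n)-f(u_n(\tau))\big)\,d\tau .$$

The Riemann sums converge uniformly in $n$, so the same inequality holds for $\widehat u=[u_n]$ and $\widehat f$. The Lipschitz curve $\widehat u$ is differentiable almost everywhere, and at each such time the inequality gives $-\widehat u'\in\partial\widehat f(\widehat u)$. This proves the first formula. Uniform convergence of Riemann sums also gives the second. ∎

For continuous convex $f$, the directional derivative $f'(x;\cdot)$ is continuous and sublinear. The next lemma is a case of the standard stability of gradient flows under monotone convergence.

**Lemma 2.3** *Let $f:H\to\mathbb R$ be continuous and convex, and put $p=f'(x;\cdot)$. For all $u\in H$ and $s\ge0$,*

$$\lim_{r\downarrow0}\frac{T_f(rs)(x+ru)-x}{r}=T_p(s)u .$$

**Proof.** The quotient is $u_r(s)=T_{f_r}(s)u$, where $f_r(v)=(f(x+rv)-f(x))/r$. The functions $f_r$ decrease pointwise to $p$ as $r\downarrow0$. With $u_0(s)=T_p(s)u$, the subgradient inequalities give

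$$\frac12\frac d{ds}\|u_r-u_0\|^2\le f_r(u_0)-f_r(u_r)+p(u_r)-p(u_0)\le f_r(u_0)-p(u_0).$$

Integrate and apply dominated convergence. ∎

The following lemma replaces the chain rule in our argument. Its proof runs one flow backward and the other forward. The explicit backward steps are those used for inclusions $u'\in\partial p(u)$ in [13].

**Lemma 2.4** *Let $p\le q$ be continuous sublinear functions on $H$. Let $W:H\to\mathbb R$ be Lipschitz, and suppose that $a,b\in\mathbb R$ satisfy*

$$W(T_p(1)u)=W(u)-a,\qquad W(T_q(1)u)=W(u)-b\qquad(u\in H).$$

*Then $a=b$.*

**Proof.** Let $L$ be a Lipschitz constant for $p$ and $q$. Both flows have speed at most $L$. Since $\langle v,u\rangle=p(u)$ for $v\in\partial p(u)$,

$$\|u\|^2-\|T_p(1)u\|^2=2\int_0^1p(T_p(s)u)\,ds\le2p(u)+L^2.$$

Similarly, $\|u\|^2-\|T_q(1)u\|^2\ge2q(u)-L^2$. Hence

$$\|T_q(1)u\|^2\le\|T_p(1)u\|^2+2L^2.\tag{2.2}$$

Next, $T_p(1)$ has dense range. Given $y_0$, choose $y_{j+1}\in y_j+\frac1n\partial p(y_j)$ for $0\le j<n$. Then $(I+\frac1n\partial p)^{-n}y_n=y_0$, and Lemma 2.1(ii) gives $\|T_p(1)y_n-y_0\|\le2L/\sqrt n$.

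Put $z_0=0$. Given $z_j$, choose $u_j$ with $T_p(1)u_j$ so close to $z_j$ that

$$\|T_p(1)u_j\|^2\le\|z_j\|^2+1,\qquad|W(T_p(1)u_j)-W(z_j)|\le2^{-j},$$

and set $z_{j+1}=T_q(1)u_j$. By (2.2) and the hypotheses on $W$,

$$\|z_n\|^2\le n(2L^2+1),\qquad|W(z_n)-W(0)-n(a-b)|\le2 .$$

Since $W$ is Lipschitz, $n|a-b|=O(\sqrt n)$. Thus $a=b$. ∎

## 3 Main Results

**Theorem 3.1** *Let $f,g\in\mathcal G(H)$. If the set*

$$E=\{t>0:M_t^f=M_t^g\text{ on }H\}$$

*is infinite, then $f-g$ is constant. In particular, $T_f(s)=T_g(s)$ for all $s\ge0$.*

**Proof.** Normalize so that $\min f=\min g=0$. Steps 1 and 2 do not use that $E$ is infinite.

**Step 1.** We show that if $x\in H$ and $\mu>0$ satisfy $\mu f'(x;\cdot)\le g'(x;\cdot)$, then

$$\mu\big(x-T_f(t)x\big)=x-T_g(t)x\qquad(t\in E).\tag{3.1}$$

Put $p=\mu f'(x;\cdot)$ and $q=g'(x;\cdot)$. Fix $t\in E$ and $e\in H$, and write $V=V_t^f=V_t^g$. The functions

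$$W_r(u)=r^{-1}\langle e,V(x+ru)-Vx\rangle$$

vanish at $0$ and are $t\|e\|$-Lipschitz. Therefore $W(u)=\lim_{\mathcal U}W_{1/n}(u)$ exists and is Lipschitz.

Fix $u$, and put $u_r=r^{-1}\big(T_f(r\mu)(x+ru)-x\big)$. Lemma 2.3 gives $u_r\to T_p(1)u$. By (2.1),

$$W_r(u_r)-W_r(u)=\frac1r\int_0^{r\mu}\big\langle e,\,T_f(t+s)(x+ru)-T_f(s)(x+ru)\big\rangle\,ds .$$

Passing to the limit, we obtain

$$W(T_p(1)u)=W(u)-\mu\langle e,x-T_f(t)x\rangle .$$

The same argument for $g$ gives

$$W(T_q(1)u)=W(u)-\langle e,x-T_g(t)x\rangle .$$

By Lemma 2.4, the two subtracted constants are equal. Since $e$ is arbitrary, (3.1) follows.

**Step 2.** Let $0<k\le1$, and suppose that $kf(y)>g(y)$ for some $y$. We show that, after replacing $H,f,g$ by their ultrapowers, (3.1) holds for some $x$ and $\mu$ with

$$f(x)>0,\qquad0<\mu<k.\tag{3.2}$$

Choose $m>0$ so large that

$$\Psi=km\big(1-e^{-f/m}\big)-g$$

is positive at $y$. Since $\Psi\le km-g$ and $g$ is coercive, $\Psi$ has a bounded maximizing sequence $(x_n)$. Its class $x=[x_n]$ maximizes the corresponding function on $\widehat H$. By Lemma 2.2, the means of $\widehat f$ and $\widehat g$ agree at every $t\in E$. We now drop the hats.

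Because $\Psi(x)>0$, we have $f(x)>0$. Thus $\mu=ke^{-f(x)/m}$ lies in $(0,k)$. Every directional derivative of $\Psi$ at $x$ is nonpositive, which means $\mu f'(x;\cdot)\le g'(x;\cdot)$. Step 1 applies.

**Step 3.** Suppose that $f>g$ somewhere, and take $x,\mu$ from Step 2 with $k=1$. Choose distinct $t_j\in E$ converging to some $t_*\in[0,\infty]$.

If $t_*=\infty$, both orbits of $x$ converge weakly by Lemma 2.1(iii). Their means have the same respective limits. Since the means agree at each $t_j$, the two limits are the same point $z$, which minimizes $f$. Now (3.1) gives $\mu(x-z)=x-z$, so $x=z$.

If $0<t_*<\infty$, the $C^1$ function $t\mapsto V_t^fx-V_t^gx$ vanishes at every $t_j$. Its derivative therefore vanishes at $t_*$, that is, $T_f(t_*)x=T_g(t_*)x$. Passing to the limit in (3.1) gives $T_f(t_*)x=x$.

If $t_*=0$, write $x-T_f(s)x=sv+o(s)$ and $x-T_g(s)x=sw+o(s)$, where $v=(\partial f)^0x$. Equality of the means gives $v=w$, while (3.1) gives $\mu v=w$. Hence $v=0$.

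In each case $x$ minimizes $f$, contrary to (3.2). Thus $f\le g$, and symmetry gives $f=g$. ∎

Theorem 3.1 and its proof yield three corollaries.

**Corollary 3.1** *For every positive sequence $s_n\to\infty$, the maps $M_{s_n}$ in (1.2) determine the semigroup among the gradient flows of functions in $\mathcal G(H)$.*

**Proof.** The set $\{s_n\}$ is infinite. ∎

**Corollary 3.2** *Let $f,g\in\mathcal G(H)$. If $M_t^f=M_t^g$ and $T_f(t)=T_g(t)$ for one $t>0$, then $f-g$ is constant.*

**Proof.** Normalize both minima to zero. If $f>g$ somewhere, apply Step 2 with $k=1$. Both equalities persist in the ultrapower, so (3.1) gives $T_f(t)x=x$, contrary to (3.2). Interchange $f$ and $g$ to finish. ∎

**Corollary 3.3** *Let $f,g\in\mathcal G(H)$ be $\lambda$-strongly convex, where $\lambda>0$, with minimum value $0$. If $M_t^f=M_t^g$ for one $t>0$, then*

$$\tanh(\lambda t/2)\,f\le g\le\coth(\lambda t/2)\,f .$$

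**Proof.** By Remark 2.1, the functions have the same minimizer $z$. If the first inequality fails, apply Step 2 with $k=\tanh(\lambda t/2)$. Both time-$t$ maps, and their ultrapowers, are $e^{-\lambda t}$-Lipschitz and fix $z$. Thus (3.1) gives

$$(1-e^{-\lambda t})\|x-z\|\le\mu(1+e^{-\lambda t})\|x-z\| .$$

Since $x\ne z$, we get $\mu\ge k$, contrary to (3.2). The second inequality follows by symmetry. ∎

For smooth functions, one mean gives exact local uniqueness.

**Theorem 3.2** *Let $f,g:H\to\mathbb R$ be continuous and convex, and let both be $C^2$ near a minimizer $z$ of $f$. If $M_t^f=M_t^g$ near $z$ for one $t>0$, then $f-g$ is constant near $z$. If $f$ and $g$ are also real-analytic on $H$, then $f-g$ is constant on $H$.*

**Proof.** By translation and rescaling, assume $z=0$ and $t=1$. By Remark 2.1, $0$ also minimizes $g$. Small balls about $0$ are therefore invariant under both flows, and the flows are $C^1$ there.

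Put $\varphi(a)=\int_0^1e^{-ra}dr$. Differentiating the common mean at $0$ gives $\varphi(\nabla^2f(0))=\varphi(\nabla^2g(0))$. Since $\varphi$ is strictly decreasing, the two Hessians are the same operator $\Lambda\ge0$.

Let $x(\tau)$ be an $f$-orbit with $\|x(0)\|\le\rho$, where $\rho$ is small, and put $w(\tau)=(\nabla f-\nabla g)(x(\tau))$. We use nonlinear variation of constants. By (2.1),

$$DV_r^g(y)\nabla g(y)=y-T_g(r)y .$$

Hence the function

$$s\longmapsto V^g_{1-s}(x(\tau+s))+\int_0^sx(\tau+\sigma)\,d\sigma$$

has derivative $-DV^g_{1-s}(x(\tau+s))\,w(\tau+s)$. Its values at $s=0$ and $s=1$ agree, so

$$\int_\tau^{\tau+1}DV^g_{\tau+1-\sigma}(x(\sigma))\,w(\sigma)\,d\sigma=0\qquad(\tau\ge0).\tag{3.3}$$

Differentiate (3.3) in $\tau$, and subtract $c$ times (3.3), where $c=e^{-\|\Lambda\|}$. This gives

$$DV_1^g(x(\tau))\,w(\tau)=\int_0^1\big[DT_g(1-s)-c\,DV^g_{1-s}\big](x(\tau+s))\,w(\tau+s)\,ds .$$

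As $\rho\to0$, Gronwall's inequality gives $DT_g(r)(y)\to e^{-r\Lambda}$ in operator norm, uniformly for $r\in[0,1]$ and $\|y\|\le\rho$. Since $\varphi(\Lambda)$ is invertible,

$$\Big\|w(\tau)-\int_0^1K(s)w(\tau+s)\,ds\Big\|\le\delta_\rho\int_0^1\|w(\tau+s)\|\,ds,\tag{3.4}$$

where $\delta_\rho\to0$ and

$$K(s)=\varphi(\Lambda)^{-1}\Big(e^{-(1-s)\Lambda}-c\int_0^{1-s}e^{-r\Lambda}dr\Big).$$

The choice of $c$ makes each $K(s)$ self-adjoint and nonnegative. Also $\int_0^1(1-r)e^{-ra}dr\ge\varphi(a)/2$ for $a\ge0$, so $\int_0^1K(s)\,ds\le\beta I$ with $\beta=1-c/2<1$. By the Cauchy–Schwarz inequality,

$$\Big\|\int_0^1K(s)w(\tau+s)\,ds\Big\|^2\le\beta\int_0^1\langle K(s)w(\tau+s),w(\tau+s)\rangle\,ds .$$

For $\nu>0$ put $N^2=\int_0^\infty e^{-\nu\tau}\|w(\tau)\|^2d\tau$. This is finite because $w$ is bounded. The right side of the last inequality, integrated against $e^{-\nu\tau}d\tau$, is at most $e^\nu\beta^2N^2$. Thus (3.4) yields

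$$N\le e^{\nu/2}(\beta+\delta_\rho)N .$$

For small $\nu$ and $\rho$ this forces $w\equiv0$. Hence $\nabla f=\nabla g$ near $0$. The last assertion follows by analytic continuation along lines through $0$. ∎

We now show that Theorem 3.1 needs both semigroups to be gradient flows, and that it fails under constraints. Write $\iota_C$ for the indicator function of $C$ and $a_+=\max\{a,0\}$.

**Theorem 3.3** *There is a function $f\in\mathcal G(\mathbb R^2)$ with the following properties.*

*(i) Uncountably many nonexpansive semigroups on $\mathbb R^2$ have the means $M_t^f$ for all $t\ge1$.*

*(ii) There are a compact rectangle $C$ and a function $g\in\mathcal G(\mathbb R^2)$ such that the gradient flows of $f+\iota_C$ and $g+\iota_C$ are different but have the same means for all $t\ge1$.*

**Proof.** Use polar coordinates $x=r\,n(\theta)$, where $n(\theta)=(\cos\theta,\sin\theta)$. We construct a flow whose orbits reach $0$ in bounded time and whose total integral $V_\infty^fx=\int_0^\infty T_f(s)x\,ds$ depends only on $\theta$ in some open set. Changing the radial velocity in that set will not change the total integral.

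**Step 1: a polyhedral flow.** For small $\varepsilon>0$ put

$$h(x)=\varepsilon\max\{|x_1|,|x_2|/10\}+2(x_2-1)_++(15x_1+3x_2-32)_+ .$$

For $x$ in a small fixed neighbourhood of $x^*=(8,8)$, the $h$-orbit consists of four segments:

- it moves with velocity $-b$, where $b=(15+\varepsilon,5)$, to the line $15x_1+3x_2=32$, which it meets near $(1,17/3)$;
- it moves with velocity $-(\varepsilon,2)$ to a point $(\xi,1)$ near $(1,1)$;
- it moves with velocity $-(\varepsilon,0)$ to $(1/10,1)$;
- it moves with velocity $-\frac{\varepsilon}{101}(1,10)$ to $0$, where it stops.

Each listed velocity belongs to $-\partial h$ along its segment, so this curve is the orbit. The durations of the first two segments, and $\xi$, are smooth functions of $(x,\varepsilon)$ near $(x^*,0)$. At $\varepsilon=0$,

$$\xi=(x_1-3x_2+32)/16 .$$

Integrating along the four segments gives $\varepsilon V_\infty^h=Q_\varepsilon+c_\varepsilon$, where $c_\varepsilon$ does not depend on $x$ and

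$$Q_\varepsilon(x)=(\xi^2/2,\ \xi)+\varepsilon Z(x,\varepsilon).$$

Here $Z$ is the integral over the first two segments, and it is smooth near $(x^*,0)$. Differentiation along the orbit gives $DQ_\varepsilon(x)b=\varepsilon x$.

**Step 2: a curve on which $DQ_\varepsilon$ has radial range.** Put $\Delta_\varepsilon(x)=\det(\partial_1Q_\varepsilon(x),x)$. Then $\Delta_0=(\xi x_2-x_1)/16$. This vanishes at $x^*$, where $\langle\nabla\Delta_0,x^*\rangle=-1/2$. By the implicit function theorem, the zeros of $\Delta_\varepsilon$ near $x^*$ form a curve $\Sigma_\varepsilon$ with a parametrization

$$\gamma_\varepsilon(\theta)=R_\varepsilon(\theta)\,n(\theta)$$

that is smooth in $(\theta,\varepsilon)$ near $(\pi/4,0)$. On this curve, $DQ_\varepsilon(x)$ maps both vectors of the basis $\{(1,0),b\}$ into $\mathbb Rx$. Hence

$$\frac d{d\theta}Q_\varepsilon(\gamma_\varepsilon(\theta))=\rho_\varepsilon(\theta)\,n(\theta)\tag{3.5}$$

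for a scalar function $\rho_\varepsilon(\theta)$ that is smooth in both variables.

For $\varepsilon=0$ we have $\xi=\cot\theta$ on the curve, and

$$\gamma_0=\frac{16(2-\xi)}{3-\xi}\,(\xi,1),\qquad\rho_0=-\frac1{\sin^3\theta}\ne0 .$$

Regard $R=|\gamma_0|$ and $\ell=h(\gamma_0)$, with $\varepsilon=0$ in $h$, as functions of $\xi$. At $\xi=1$,

$$(\log R)'=0,\qquad(\log R)''=-\tfrac34,\qquad\ell'=40 .$$

For $\xi$ slightly below $1$ we therefore have $R'>0$, and we can define $\chi_0$ by $\chi_0(R(\xi))=\ell(\xi)$. As $\xi\uparrow1$,

$$\chi_0'=\frac{\ell'}{R'}\to+\infty,\qquad\chi_0''=\frac{\ell''R'-\ell'R''}{(R')^3}\to+\infty .$$

Fix $\theta_0>\pi/4$ so close to $\pi/4$ that, at $\gamma_0(\theta_0)$, the function $\chi_0(|x|)$ has positive definite Hessian and both partial derivatives greater than $20$.

**Step 3: the function $f$.** Near $\gamma_0(\theta_0)$ define

$$F(r\,n(\theta))=\varepsilon r^3\int_{\theta_0}^\theta\frac{d\vartheta}{\rho_\varepsilon(\vartheta)}+\chi_\varepsilon(r),$$

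where $\chi_\varepsilon$ is determined by requiring $F=h$ on $\Sigma_\varepsilon$. This is possible for small $\varepsilon$ because $R_0'(\theta_0)\ne0$. The resulting function is smooth in $(x,\varepsilon)$ and equals $\chi_0(|x|)$ at $\varepsilon=0$.

Fix a small $\varepsilon\in(0,1)$. On a small closed disc $D$ about $z=\gamma_\varepsilon(\theta_0)$, the function $F$ has positive definite Hessian, both its partial derivatives exceed $20$, and $F=h$ exactly on $\Sigma_\varepsilon$. Set

$$\overline F(x)=\max_{y\in D}\{F(y)+\langle\nabla F(y),x-y\rangle\},\qquad f(x)=\max\{h(x),\overline F(x)\}+(|x|-20)_+^3 .$$

Then $\overline F=F$ on $D$, and $f\in\mathcal G(\mathbb R^2)$.

Since $h$ is $16$-Lipschitz in each coordinate, $\overline F-h$ is strictly increasing in each coordinate. Both coordinates are nonincreasing along the orbits of Step 1. Thus $\overline F<h$ at all positive times along the $h$-orbits starting on $\Sigma_\varepsilon\cap D$. These orbits are therefore $f$-orbits, and $f(0)=0$.

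Let $\Omega=\{x:|x-z|<\delta,\ F(x)>h(x)\}$, a nonempty open set. We have $\langle\nabla F,\nabla F-b\rangle>0$ on $D$. So, for small $\delta$, every $f$-orbit starting in $\Omega$ follows $-\nabla F$ inside $D$ until it meets $\Sigma_\varepsilon$. During this motion,

$$\theta'=-r^{-2}\partial_\theta F=-\varepsilon r/\rho_\varepsilon(\theta).\tag{3.6}$$

Put $v(\theta)=V_\infty^h(\gamma_\varepsilon(\theta))$. By (3.5), every curve $x(s)$ in $D$ satisfying (3.6) also satisfies

$$\frac d{ds}v(\theta(s))=-x(s),\tag{3.7}$$

whatever its radial velocity. Integrating up to the meeting time with $\Sigma_\varepsilon$, we obtain

$$V_\infty^fx=v(\theta(x))\qquad(x\in\Omega).\tag{3.8}$$

Finally, $f(x)\ge\varepsilon|x|/11+(|x|-20)_+^3$. Hence every locally absolutely continuous curve satisfying

$$\tfrac12(|x|^2)'\le-f(x)\tag{3.9}$$

is at $0$ from the time

$$t_0=\int_0^\infty\frac{dr}{\varepsilon/11+(r-20)_+^3/r}<\infty$$

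onward. All $f$-orbits satisfy (3.9), by the subgradient inequality.

**Step 4: proof of (i).** Let $\eta\ge0$ be smooth, compactly supported in $\Omega$, and small in $C^1$. Put $Bx=\partial f(x)+\eta(x)x$. This operator is locally monotone outside $\operatorname{supp}\eta$. It is also locally monotone in $\Omega$, where $\nabla^2F$ is uniformly positive definite. Subdividing segments shows that $B$ is monotone. It is maximal because it is a Lipschitz perturbation of $\partial f$.

Every orbit $y$ of $B$ satisfies (3.9). The function

$$s\longmapsto V_\infty^f(y(s))+\int_0^sy(\tau)\,d\tau$$

is locally constant. Indeed, outside $\operatorname{supp}\eta$ the curve is locally an $f$-orbit. Inside $\Omega$ it satisfies (3.6), so (3.7) and (3.8) apply. Consequently

$$\int_0^ty(s)\,ds=V_\infty^f(y(0))=V_t^f(y(0))\qquad(t\ge t_0).$$

Different choices of $\eta$ give different semigroups.

**Step 5: proof of (ii).** Choose $a\in\Omega$ and let $C=[0,a_1]\times[0,a_2]$. Choose $r_1<|a|$ so that the corner $C_1=\{x\in C:|x|\ge r_1\}$ lies in $\Omega$. Put

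$$g(x)=f(x)+(|x|-r_1)_+^2 .$$

The two constrained flows differ in the interior of $C_1$. Both satisfy (3.9), and their orbits coincide whenever the initial point has norm at most $r_1$.

An $f$-orbit starting in $C_1$ remains in $C$, because its coordinates are nonincreasing and end at $0$. It is therefore also a constrained orbit. For $x\in C_1$, the solution of $y'=-\nabla g(y)$, $y(0)=x$, has decreasing coordinates and satisfies (3.6). It stays in $C_1$ until $|y|=r_1$. Continuing it from there as an $f$-orbit gives the constrained $g$-orbit. By (3.7) and (3.8), its total integral is $V_\infty^fx$. Thus the constrained means agree for $t\ge t_0$.

Multiplying $f$, $g$ and $B$ by $t_0$ replaces $t_0$ by $1$ in both parts. ∎

**Remark 3.1** No such pair exists on a closed interval, or among linear contraction semigroups. In both cases the maps $V_t=tM_t$, $t\ge1$, determine $T(t)$ for $t\ge1$ by differentiation.

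On an interval, the identity (2.1) gives $V_1'(x)Bx=x-T(1)x$ almost everywhere. This determines $Bx$ when $T(1)x\ne x$. Otherwise $x$ is stationary, since orbits on the line are monotone. So $B$ is determined almost everywhere, and hence by maximality.

In the linear case, $BV_t=I-T(t)$ determines $B$ on the span of the ranges of $V_t$, $t\ge1$. This span is invariant under the semigroup. Its closure contains the range of $T(1)$, and hence every $x=V_1Bx+T(1)x$ in $D(B)$. It is therefore dense, and so it is a core for $B$.

## 4 Numerical Example

If neither semigroup is required to be a gradient flow, the mechanism of Theorem 3.3 can be displayed in closed form.

**Example 4.1** Identify $\mathbb R^2$ with $\mathbb C$. Put $\psi(z)=\frac12(-\operatorname{Im}z)_+$ and

$$Gz=\begin{cases}iz,&|z|<1,\\ \{(\lambda+i)z:0\le\lambda\le1\},&|z|=1,\\ (1+i)|z|z,&|z|>1.\end{cases}$$

The symmetric part of $DG$ vanishes inside the unit circle. Outside, in the polar frame, it is the positive definite matrix $r\begin{pmatrix}2&1/2\\1/2&1\end{pmatrix}$. The jump across the circle is the outward normal. Hence $G$ is monotone.

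Let $\eta\ge0$ be smooth, small in $C^1$, and supported in $D=\{|z-2i|\le1/4\}$. Then

$$B_\eta z=Gz+\partial\psi(z)+\eta(z)z$$

is monotone. It is maximal because it is upper semicontinuous with nonempty compact convex values on the whole plane.

Every orbit satisfies $r'\le-r^2$ while $r>1$. So an orbit can meet $D$ only before time $1$, and until it does so it is independent of $\eta$.

Suppose that it first meets $D$ at argument $\theta_1$. At that point $\log r<\theta_1<2$. In the upper half-plane, while $r>1$, we have $\theta'=-r$ and $(\theta-\log r)'=\eta\ge0$. The orbit therefore reaches the unit circle at a positive argument. It then follows the circle to $1$, still with $\theta'=-r$. Finally it follows $\frac12(1+e^{-is})$, $0\le s\le\pi$, to $0$ and stops.

The total time is less than $1+2+\pi<7$. From the first meeting with $D$ onward, the integral of the orbit is

$$\int_0^{\theta_1}e^{i\theta}d\theta+\frac12\int_0^\pi(1+e^{-is})\,ds=\frac\pi2-ie^{i\theta_1},$$

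independently of $\eta$. Thus all these different semigroups have the same means for $t\ge7$. For instance, each of them satisfies

$$M_t(2i)=\frac{1+\pi/2}{t}\approx\frac{2.5708}{t}\qquad(t\ge7).$$

## Conclusion

The means used by the scheme (1.2) determine the semigroup among unconstrained gradient flows of coercive convex functions that are bounded on bounded sets. For general nonexpansive semigroups, and for constrained gradient flows, even all the means at times $t\ge1$ can fail to do so, already in the plane. One mean suffices for real-analytic convex functions with a minimizer. We do not know whether one mean suffices throughout $\mathcal G(H)$, or whether coercivity can be removed from Theorem 3.1.
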